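# The Semi-stochastic Ski-rental Problem with a Lying Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the semi-stochastic model of Mądry and Panigrahi, a deterministic ski-rental algorithm asks for quantiles of the input distribution and then chooses when to buy. With enough truthful answers, its expected competitive ratio approaches $\rho=\frac{e}{e-1}$. We determine how far this guarantee survives when some answers are false.

Suppose we require ratio $\rho+\varepsilon$ when all answers are true, and ratio $\rho+\delta$ when at most $\ell$ are false, where $\varepsilon\le\delta$ are sufficiently small. We show that the number of queries needed is
$$\Theta\left(\frac1\varepsilon+\frac{\ell}{\sqrt\delta}+\ell\log\log\frac1\varepsilon\right).$$
For non-adaptive algorithms, the middle term becomes $\ell/\delta$. The last term limits graceful degradation. Whatever the query budget, the largest fraction of false answers under which an algorithm with truthful ratio $\rho+\varepsilon$ can remain 2-competitive is $(1+o(1))/\log_2\log_2(1/\varepsilon)$ as $\varepsilon\to0$.

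**Keywords and phrases** online optimization, stochastic algorithms, quantile queries, searching with lies

## 1 Introduction

An algorithm that must act before seeing its input can often buy statistics about that input. The *semi-stochastic* model of Mądry and Panigrahi [11] measures the value of such statistics. The algorithm first spends a budget of queries on an unknown input distribution, and then faces an input drawn from it. As the budget grows, the model moves from online optimization to stochastic optimization.

This model assumes that every answer is correct. However, a statistic may be misreported, or the population may change after it has been surveyed. Mądry and Panigrahi close their paper by asking for algorithms whose performance degrades gracefully, from the stochastic guarantee to the online one, as the distribution changes. Their model suggests a measure of such a change: the number of answers that it makes false.

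We study their question under this measure, for the problem and the queries that they considered. We find the optimal query budget up to a constant factor, and this has two consequences.

- **Adaptivity matters once there are lies.** With truthful answers, it saves at most a constant factor in the budget. With false answers, it can save a polynomial factor.
- **Graceful degradation has a sharp limit.** An algorithm that comes very close to the stochastic guarantee can be made far worse than the online algorithm by a vanishing fraction of false answers. No increase in the budget prevents this.

### 1.1 The ski-rental problem with false quantiles

Skis cost 1 to buy and 1 per unit of time to rent. The duration of skiing $x$ is drawn from a distribution $\mathcal D$ that has a density on $(0,\infty)$. We write $F$ for its distribution function. The strategy $S(k)$ rents until time $k$ and then buys. For $k\le1$, its cost divided by the offline optimum is
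$$c(k,x)=\begin{cases}1&\text{if }x\le k,\\[2pt] \dfrac{1+k}{\min\{x,1\}}&\text{if }x>k.\end{cases}$$
As in [11], we measure a strategy by the expectation of its ratio, denoted $r_{\mathcal D}(k)$. The online strategy $S(1)$ always has ratio at most 2. If $\mathcal D$ is known, the best ratio that can be guaranteed for every $\mathcal D$ is $\rho=\frac e{e-1}$.

A query is a level $u\in(0,1)$, and its answer is a number $v>0$. The answer is *true* if $F(v)=u$, and is a *lie* otherwise. Levels may be repeated, and each false answer counts as one lie. An algorithm with budget $q$ asks at most $q$ queries and outputs a strategy. It is *non-adaptive* if its levels are fixed in advance. All algorithms in this paper are deterministic, since a randomized algorithm achieves $\rho$ in expectation with no queries [9]. Logarithms are to base 2 unless another base is shown.

For a given algorithm, let $R(\lambda)$ be the supremum of $r_{\mathcal D}(k)$ over all distributions $\mathcal D$ and all runs with at most $\lambda$ lies, where $S(k)$ is the output. Mądry and Panigrahi showed that achieving $R(0)\le\rho+\varepsilon$ takes $\Omega(1/\varepsilon)$ queries, and that $O(\varepsilon^{-3/2})$ suffice. Repeating each of their queries $2\ell+1$ times handles $\ell\ge1$ lies with $O(\ell\varepsilon^{-3/2})$ queries. Our first two theorems give the optimal bounds.

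▶ **Theorem 1** (Lower Bound). *Consider a deterministic algorithm with budget $q$. Let $\ell\ge0$ be an integer, and let $N=\lfloor q/(\ell+1)\rfloor+1$.*

*(a) $R(0)\ge\rho+\frac1{768(q+1)}$.*

*(b) $R(\ell)\ge\rho+\frac1{768N^2}$. If the algorithm is non-adaptive, then $R(\ell)\ge\rho+\frac1{768N}$.*

*(c) If $R(0)\le\rho+\varepsilon$ for some $0<\varepsilon<1/6$, then*
$$R(\ell)\ge\frac14\left((6\varepsilon)^{-1/(2^{N+1}-2)}-1\right).$$

Part (a) is the lower bound of [11], which we include for completeness.

▶ **Theorem 2** (Upper Bound). *Let $0<\varepsilon\le\delta\le1/4$, and let $\ell\ge1$ be an integer.*

*(a) There is a deterministic algorithm with budget $O\big(\frac1\varepsilon+\frac\ell{\sqrt\delta}+\ell\log\log\frac1\varepsilon\big)$ such that $R(\lambda)\le\rho+\max\{\varepsilon,\ \delta(\lambda/\ell)^2\}$ for all $0\le\lambda\le\ell$.*

*(b) There is a non-adaptive deterministic algorithm with budget $O\big(\frac1\varepsilon+\frac\ell{\delta}+\ell\log\log\frac1\varepsilon\big)$ such that $R(\lambda)\le\rho+\max\{\varepsilon,\ \delta\lambda/\ell\}$ for all $0\le\lambda\le\ell$.*

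The algorithms are given the tolerance $\ell$, but not the actual number of lies $\lambda$.

▶ **Corollary 3.** *There is a constant $\delta_0>0$ such that, for $0<\varepsilon\le\delta\le\delta_0$ and $\ell\ge0$, the least budget of a deterministic algorithm with $R(0)\le\rho+\varepsilon$ and $R(\ell)\le\rho+\delta$ is*
$$\Theta\left(\frac1\varepsilon+\frac\ell{\sqrt\delta}+\ell\log\log\frac1\varepsilon\right).$$
*For non-adaptive algorithms, the same holds with $\ell/\delta$ in place of $\ell/\sqrt\delta$.*

For $\delta=\varepsilon$, the two budgets are $\Theta(1/\varepsilon+\ell/\sqrt\varepsilon)$ and $\Theta((\ell+1)/\varepsilon)$. Thus an adaptive algorithm can absorb $\varepsilon^{-1/2}$ lies at a constant-factor cost, while a non-adaptive one cannot asymptotically improve on repeating every query. The special case $\ell=0$ shows that the lower bound of [11] has the right order.

Theorem 1(c) says that if a fixed fraction of the answers may be false, then truthful ratio $\rho+\varepsilon$ comes with a worst-case ratio that grows polynomially in $1/\varepsilon$. We determine the critical fraction, including its leading constant.

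▶ **Theorem 4** (Breakdown Point). *Fix $B>\rho$. Let $\eta_B(\varepsilon)$ be the supremum of $\ell/q$ over all $\ell$ and $q$ for which some deterministic algorithm with budget $q$ has $R(0)\le\rho+\varepsilon$ and $R(\ell)\le B$. Then, as $\varepsilon\to0$,*
$$\eta_B(\varepsilon)=\frac{1+o(1)}{\log\log(1/\varepsilon)}.$$
*The same formula holds for non-adaptive algorithms.*

The leading term does not depend on $B$. Keeping the ratio below $1.6$ and keeping it below $100$ become impossible at asymptotically the same fraction of lies.

### 1.2 Our Techniques

In our lower bounds with lies, the adversary reports the exact quantiles of one distribution, and then moves probability mass inside a single interval that contains few answers. These bounds therefore also hold when errors arise only from a change of distribution after an honest survey. For the $\log\log$ term, we first force the algorithm to buy before time $O(\sqrt\varepsilon)$. Every later interval of the form $[a,\sqrt{Ta}]$ can then be used to inflict a ratio of order $T$, and must be guarded by more than $\ell$ queries. For constant $T$, about $\log\log(1/\varepsilon)$ such intervals fit side by side.

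The upper bound is harder, because the algorithm can afford to verify only a few of its answers. It builds a hypothesis distribution $H$ from the answers, and chooses $k$ to maximize a *weighted margin* $k^\beta(\rho-r_H(k))$, where $\beta$ is slightly less than 1. The main observation is that lies do much damage only near long intervals where $H$ has little mass, and that any such interval forces the margin to be large. If the chosen strategy has margin $m=\rho-r_H(k)$, then an $\eta$ fraction of false quantiles above $k$ costs $O(\eta^2+\eta\sqrt m)$. The margin pays for all but $O(\eta^2)$ of this.

This argument needs reliable answers at $O(\log\log(1/\varepsilon))$ fixed levels, which we obtain by repetition. It also needs one reliable answer next to the chosen buying time. This is the only place where adaptivity is used.

### 1.3 Related Work

The closest work is [11]. We use its model, its tilted distributions, and its device of moving mass to the left between reported quantiles. The distribution that forces early buying in Theorem 1(c) is the "nemesis" distribution from its upper bound analysis. The observation that early buying is fragile is also due to that paper. Our averaging arguments use the randomized strategy of Karlin, Manasse, McGeoch and Owicki [9].

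Queries with a bounded number of lies are the subject of Rényi–Ulam games (see e.g. [13]). Angelopoulos and Kamali [3] applied these games to online search, bidding and fractional knapsack, with binary queries about the actual input. Our queries concern a distribution, and even true answers leave the input uncertain. To limit the cost of verification we discard contradictory pairs of answers, an idea familiar from majority voting [5] and resilient sorting [8].

Trade-offs between trusted and untrusted performance are known for ski rental with a point prediction or with advice bits [12, 2]. Learning a strategy from samples is studied in [1, 7]. Besbes, Ma and Mouchtaki [4], Cui and Dinitz [6], and Kim and Fan [10] consider an inaccurate input distribution, with error measured in distances such as the Wasserstein distance. Their guarantees concern expected cost, and they do not address the number of quantile queries. We know of no earlier bounds for false quantiles in the semi-stochastic model beyond those obtained by repetition.

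### 1.4 Roadmap

Section 2 proves Theorem 1 and the impossibility halves of Corollary 3 and Theorem 4. Section 3 gives the algorithms and completes the proofs. Section 4 lists open questions.

## 2 Lower Bounds on the Competitive Ratio against a Lying Adversary

Let $\mathcal D_0$ have density $\rho xe^{-x}$ on $(0,1]$, with its remaining mass $\frac1{e-1}$ spread uniformly on $[2,3]$. For $0\le\gamma\le1/8$, let $\mathcal D_\gamma$ be the mixture of $\mathcal D_0$, with weight $1-\gamma$, and the uniform distribution on $[2,3]$, with weight $\gamma$. On $(0,1]$, the density of $\mathcal D_\gamma$ is at least $\frac{7x}{8(e-1)}\ge\frac x2$.

Every distribution in this section is supported on $(0,1]\cup[2,3]$. On such inputs no strategy with $k>1$ is better than $S(1)$, so we may assume that the algorithm outputs $k\le1$.

To *squeeze* an interval $[a,b]\subseteq(0,1]$ by a factor $\sigma\in(0,1)$ is to move each input $x\in[a,b]$ to $a+\sigma(x-a)$. When $\sigma=1/2$, we say that the interval is *halved*. The new distribution has a density, and its distribution function changes only in $(a,b)$. Hence true answers outside $(a,b)$ remain true. Squeezing does not affect the ratio of $S(k)$ if $k\ge b$, and cannot decrease it if $k\le a$.

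▶ **Lemma 5.** *If $3/4\le k\le1$, then $r_{\mathcal D_\gamma}(k)\ge\rho+\gamma/6$. If $k\le3/4$, the same bound holds after halving any non-overlapping subintervals of $[3/4,1]$ whose squared lengths sum to at least $8\gamma$.*

**Proof.** For $0\le k\le1$, we have
$$r_{\mathcal D_0}(k)=\rho\left(1-(1+k)e^{-k}\right)+(1+k)\rho e^{-k}=\rho.$$
Therefore $r_{\mathcal D_\gamma}(k)=\rho+\gamma\big(k-\frac1{e-1}\big)$. This is at least $\rho+\gamma/6$ for $k\ge3/4$, and at least $\rho-5\gamma/6$ for all $k$. If $k\le a$, halving $[a,b]$ increases the ratio by at least
$$\int_a^b\frac x2\left(\frac2{a+x}-\frac1x\right)dx=\int_a^b\frac{x-a}{2(a+x)}\,dx\ge\frac{(b-a)^2}8 .$$
The total increase is thus at least $\gamma$. ◀

**Proof of Theorem 1.** Since $N(\ell+1)>q$, among any $N$ disjoint open intervals there is one that contains at most $\ell$ answers.

(a) Answer according to $\mathcal D_\gamma$ with $\gamma=\frac1{128(q+1)}$. If the output satisfies $k>3/4$, use $\mathcal D_\gamma$ as the input distribution. Otherwise, the answers cut $[3/4,1]$ into at most $q+1$ intervals, whose squared lengths sum to at least $\frac1{16(q+1)}=8\gamma$. Halve all of them. Every answer remains true, and Lemma 5 applies in both cases.

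(b) Answer according to $\mathcal D_\gamma$ with $\gamma=\frac1{128N^2}$. If $k>3/4$, use $\mathcal D_\gamma$. Otherwise, cut $[3/4,1]$ into $N$ equal intervals, and halve one whose interior contains at most $\ell$ answers. This creates at most $\ell$ lies. The interval has squared length $8\gamma$, so Lemma 5 gives the first claim.

For a non-adaptive algorithm, let $\gamma=\frac1{128N}$. Let $x_1\le\dots\le x_q$ be true answers to its queries under $\mathcal D_\gamma$, listed with multiplicity. Cut $[3/4,1]$ at those of the points $x_{\ell+1},x_{2(\ell+1)},\dots$ that lie in it. This gives at most $N$ intervals, each with at most $\ell$ of the $x_j$ in its interior. Let $\mathcal D'$ be obtained by halving all of them.

The adversary answers truthfully for $\mathcal D'$. It reports $(a+x_j)/2$ if $x_j$ is interior to one of the intervals $[a,b]$, and reports $x_j$ otherwise. There are two cases.

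- If $k\le3/4$, use $\mathcal D'$. The squared lengths sum to at least $\frac1{16N}=8\gamma$, so Lemma 5 applies.
- If $k>3/4$, undo the halving of one interval containing $k$. This creates at most $\ell$ lies. Every other interval lies on one side of $k$, so the ratio is at least $r_{\mathcal D_\gamma}(k)\ge\rho+\gamma/6$.

(c) Let $\alpha=\sqrt{6\varepsilon}<1$, and let $\mathcal D^*$ be $\mathcal D_0$ conditioned on $x>\alpha$. The mass $\pi$ of $(0,\alpha]$ under $\mathcal D_0$ is at least $\frac{\alpha^2}{2(e-1)}$. For $\alpha\le k\le1$, we have $\rho=\pi+(1-\pi)r_{\mathcal D^*}(k)$, and hence
$$r_{\mathcal D^*}(k)\ge\rho+(\rho-1)\pi\ge\rho+\frac{\alpha^2}{2(e-1)^2}>\rho+\varepsilon .$$
So when the adversary answers according to $\mathcal D^*$, the algorithm must output some $k<\alpha$.

Let $T=\alpha^{-1/(2^N-1)}$, and let $a_j=T^{\,1-2^{N-j}}$ for $0\le j\le N$. Then
$$\alpha=a_0<a_1<\dots<a_N=1\qquad\text{and}\qquad a_{j+1}^2/a_j=T .$$
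Some interval $(a_j,a_{j+1})$ contains at most $\ell$ answers. Its mass under $\mathcal D^*$ is at least $(a_{j+1}^2-a_j^2)/4$, and all of this mass lies above $k$. Squeezing the interval by a factor $\sigma$, and letting $\sigma\to0$, gives
$$R(\ell)\ge\frac{a_{j+1}^2-a_j^2}{4a_j}\ge\frac{T-1}4 .$$
Since $T=(6\varepsilon)^{-1/(2^{N+1}-2)}$, this is the claimed bound. ◀

We now translate these bounds into budgets, using $q\ge(\ell+1)(N-1)$. If $R(0)\le\rho+\varepsilon$ and $R(\ell)\le B$, then part (c) gives $(4B+1)^{2^{N+1}}\ge\frac1{6\varepsilon}$. Therefore
$$q\ge(\ell+1)\left(\log\log\frac1\varepsilon-O_B(1)\right).\tag{1}$$
This proves the upper bound on $\eta_B(\varepsilon)$ in Theorem 4.

In the setting of Corollary 3 with $\delta_0$ small enough, part (a) gives $q=\Omega(1/\varepsilon)$. Part (b) gives $q=\Omega(\ell/\sqrt\delta)$, or $q=\Omega(\ell/\delta)$ for non-adaptive algorithms. Inequality (1) with $B=2$ gives $q=\Omega(\ell\log\log(1/\varepsilon))$. Together these prove the lower bounds of the corollary.

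## 3 Semi-stochastic Algorithms that Tolerate Lies

Fix constants $\theta$, $\beta$ and $d$ such that
$$1<\theta<2,\qquad\frac78\le\beta<1,\qquad d\ge6,\qquad d\left(1-\frac\theta{1+\beta}\right)\ge2.\tag{2}$$
For Theorem 2 we take $(\theta,\beta,d)=(5/4,\,7/8,\,6)$. For Theorem 4 we use the fact that suitable $\beta$ and $d$ exist for every $\theta\in(1,2)$. Constants hidden by $O(\cdot)$ depend only on these three numbers, unless a subscript says otherwise.

For an integer $n\ge4$, define
$$u_j=(j/n)^d,\qquad p_j=u_{j+1}-u_j,\qquad t_j=(j+1)/n .$$
For $0\le h\le j<n$, the mean value theorem gives
$$u_{j+1}-u_h\le d\,t_j^{d-1}\,\frac{j+1-h}n.\tag{3}$$
The indices $\lfloor n2^{-\theta^g}\rfloor$ for $g=0,1,2,\dots$ are called *anchors*. The index 0 is an anchor, and the number $L$ of nonzero anchors is at most $1+\log_\theta\log n$.

A *profile* is a sequence $0=y_0<y_1\le\dots\le y_{n-1}\le\infty$. Its *hypothesis* is the distribution $H$ that puts mass $p_j$ at $y_j$ for each $j$. For $x\in(0,1]$, let $r_H(x)$ be the expectation of $c(x,\cdot)$ under $H$. The *threshold* of the profile is the smallest $k\in(0,1]$ that maximizes
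$$k^\beta\big(\rho-r_H(k)\big).$$
We show below that it exists. The *pivot* of the profile is the largest index $i$ with $y_i\le k$.

The *basic algorithm* has parameters $n$ and $\ell\ge0$, and proceeds as follows.

- **Step 1.** Query each level $u_j$ with $1\le j<n$, and call the answer $v_j$. If $j$ is an anchor, ask $2\ell+1$ times and let $v_j$ be the median answer.
- **Step 2.** Set $I=\{1,\dots,n-1\}$. While $I$ contains indices $j<j'$ with $v_j>v_{j'}$, delete from $I$ each of the two that is not an anchor.
- **Step 3.** For $j\ge1$, let $y_j=v_{j'}$, where $j'$ is the smallest member of $I$ with $j'\ge j$. If there is none, let $y_j=\infty$. Compute the threshold $k$ and the pivot $i$ of this profile. Note that either $i=0$, or $i\in I$ and $v_i\le k$. The non-adaptive version outputs $S(k)$ at this point.
- **Step 4.** If $i$ is an anchor, output $S(k)$. Otherwise, *audit* the pivot. Start with a stack that contains only $v_i$, and query strictly decreasing levels in $(u_{i-1},u_i)$. Push each answer that is at most $k$. For each answer greater than $k$, pop the top of the stack and *pair* the two answers. As soon as the stack has $\ell+1$ entries, output $S(k)$. If it becomes empty, delete $i$ from $I$ and return to Step 3.

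If two anchors are out of order in Step 2, or if the audits would use more than $3\ell$ queries in total, the algorithm stops and outputs $S(1)$. We will see that neither happens when there are at most $\ell$ lies.

The analysis uses two facts. Throughout, $\kappa$ is a random number in $(0,1]$ with density $e^\kappa/(e-1)$, as in [9]. This density lies between $1/2$ and $\rho$.

▶ **Fact 1.** $\mathbb E\,c(\kappa,x)=\rho$ for every $x>0$, and $\mathbb E\,c(\kappa,0)=1$.

**Proof.** For $x>0$, put $z=\min\{x,1\}$. Since $\int_0^z(1+s)e^s\,ds=ze^z$, the expectation is $\frac{e^z+(e-e^z)}{e-1}=\rho$. The second claim is immediate. ◀

▶ **Fact 2.** For each $0\le j<n$, there is an anchor $j'\le j$ with $t_{j'}\ge t_j^\theta/2$.

**Proof.** Let $\tau_g=2^{-\theta^g}$, and take the least $g$ with $\tau_g<t_j$. Then $j'=\lfloor n\tau_g\rfloor$ satisfies $j'\le j$ and $t_{j'}>\tau_g$. If $g=0$, then $\tau_g=1/2$. Otherwise, $\tau_g=\tau_{g-1}^\theta\ge t_j^\theta$. ◀

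The next theorem is the reason for weighting the margin. It says that the hypothesis has little mass near the origin, and that it has no long, nearly empty interval unless the margin is large.

▶ **Theorem 6.** *Every profile has a threshold $k$, and its margin $m=\rho-r_H(k)$ is positive. With $M=mk^\beta$, the following hold.*

*(i) For $k\le a\le1$, we have $H([0,a])=O(a^{1+\beta})$.*

*(ii) For $0<a<b\le1$, we have $b-a=O\big(H((a,b))/a+\sqrt M\big)$.*

**Proof.** Write
$$r_H(x)=H([0,x])+(1+x)G(x),\qquad\text{where }G(x)=\sum_{j:\,y_j>x}\frac{p_j}{\min\{y_j,1\}} .$$
The function $r_H$ is bounded, right-continuous and piecewise linear, with right derivative $G$, and all its jumps are downward. Hence $x^\beta(\rho-r_H(x))$ is upper semicontinuous on $(0,1]$ and tends to 0 as $x\to0$. Since $H$ has mass at 0, Fact 1 gives $\mathbb E\,r_H(\kappa)<\rho$. So the maximum $M$ is positive, and is attained at a smallest point $k$.

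By maximality,
$$r_H(x)\ge\rho-Mx^{-\beta}\quad\text{for all }x\in(0,1].\tag{4}$$
We will also use $\mathbb E\,\kappa^{-\beta}\le\rho/(1-\beta)=O(1)$.

(i) We have $G(k)\le r_H(k)<2$. If $k<1$, the right derivative of the weighted margin at $k$ is at most 0, which gives $\beta m\le kG(k)$. If $k=1$, then $m\le\rho-1$. In both cases $m\le3k$, and so $M\le3k^{1+\beta}$.

Let $\kappa'=\max\{\kappa,a\}$. For $x\le a$, we have $c(\kappa',x)=1$. For $x>a$, we have
$$c(\kappa',x)=c(\kappa,x)+\frac{(a-\kappa)^+}{\min\{x,1\}} .$$
Now $\mathbb E(a-\kappa)^+\le\rho a^2/2$ and $G(a)\le G(k)<2$. Fact 1 therefore gives
$$\mathbb E\,r_H(\kappa')\le\rho-(\rho-1)H([0,a])+\rho a^2 .$$
On the other hand, (4) and $\kappa'\ge\kappa$ give $\mathbb E\,r_H(\kappa')\ge\rho-O(M)$. Thus $H([0,a])=O(a^2+M)=O(a^{1+\beta})$.

(ii) Let $\Delta=b-a$ and $J=H((a,b))/a$. We may assume that $\Delta\ge64J$ and $\Delta\ge16\sqrt M$, since otherwise the claim holds. Take any $x'\in(b-\Delta/4,\,b)$, and let $x=x'-\Delta/4$. Both points lie in $(a,b)$ and exceed $\Delta/2$. By (4), the value of $r_H$ at each of them is at least
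$$\rho-2M/\Delta\ge\rho-\Delta/128 .$$
Since $r_H(x')\le1+2G(x')$, it follows that $G(x')\ge1/4$.

Now move the buying time from $x$ to $x'$. The inputs above $x'$ add $(x'-x)G(x')\ge\Delta/16$ to the expected ratio. The ratio of an input $y\in(x,x']$ falls by $\frac{1+x}y-1\le\frac1a$. Hence
$$r_H(x')\ge r_H(x)+\frac\Delta{16}-J\ge\rho+\frac\Delta{32}.$$
This holds on an interval of length $\Delta/4$, so $\mathbb E(r_H(\kappa)-\rho)^+\ge\Delta^2/256$. But $\mathbb E\,r_H(\kappa)\le\rho$ and (4) give
$$\mathbb E(r_H(\kappa)-\rho)^+\le\mathbb E(\rho-r_H(\kappa))^+=O(M).$$
Therefore $\Delta=O(\sqrt M)$. ◀

We now compare the hypothesis with the actual distribution $\mathcal D$. Call an index $j$ of a profile *sound* if $F(y_j)\le u_j$, where $F(\infty)=1$. The index 0 is always sound.

▶ **Theorem 7.** *Consider a profile with threshold $k$ and pivot $i$. Suppose that all anchors are sound, that at most $w\le n$ indices are unsound, and that $F(k)\ge u_h$ for some $0\le h\le i$. Then*
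$$r_{\mathcal D}(k)\le\rho+O\left(\frac{i+1-h}n+\frac{w^2}{n^2}\right).$$

**Proof.** Let $\eta=w/n$ and $z_j=\min\{1,\max\{k,y_j\}\}$. Let $j^-$ denote the largest sound index that is at most $j$.

If $X$ is drawn from $\mathcal D$, then $F(X)$ is uniform on $[0,1]$. When $F(X)<u_h$, we have $X<k$ and the ratio is 1. When $u_j<F(X)<u_{j+1}$, soundness gives $X>y_{j^-}$, so the ratio is at most $(1+k)/z_{j^-}$. Moreover, $z_{j^-}=k$ for $j\le i$. Thus
$$r_{\mathcal D}(k)\le u_h+(u_{i+1}-u_h)\frac{1+k}k+(1+k)\sum_{j>i}\frac{p_j}{z_{j^-}} .$$
Since $\rho-m=r_H(k)=u_{i+1}+(1+k)\sum_{j>i}p_j/z_j$, we obtain
$$r_{\mathcal D}(k)\le\rho-m+\frac{u_{i+1}-u_h}k+2\sum_{j>i}p_j\left(\frac1{z_{j^-}}-\frac1{z_j}\right).\tag{5}$$

If $y_j\le a$ and $k\le a\le1$, then $t_j^d=u_{j+1}\le H([0,a])$. By (2), we have $(1+\beta)(1-1/d)\ge25/16$. So for such $j$ and $a$, Theorem 6(i) gives
$$t_j^d=O(a^{1+\beta})\qquad\text{and}\qquad t_j^{d-1}=O(a^{25/16}).\tag{6}$$
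Taking $j=i$ and $a=k$, and using (3), we get $(u_{i+1}-u_h)/k=O((i+1-h)/n)$.

It remains to bound the sum in (5). Only unsound indices contribute, so it has at most $w$ nonzero terms. Fix one of them, and let $a=z_{j^-}$ and $b=z_j$. Then $k\le a<b\le1$, which implies $y_{j^-}\le a$ and $y_j\ge b$. In particular, (6) applies to the index $j^-$ and the point $a$. The indices $j^-+1,\dots,j$ are all unsound, so $t_j-t_{j^-}\le\eta$. There are two cases.

First, suppose that $t_{j^-}<t_j/2$. Then $t_j\le2\eta$. Because anchors are sound, Fact 2 gives $t_{j^-}\ge t_j^\theta/2$. By (6), it follows that $1/a=O\big(t_j^{-d\theta/(1+\beta)}\big)$. Using (3) and then (2), the term is at most
$$\frac{p_j}a=O\left(\frac{t_j^{\,d-1-d\theta/(1+\beta)}}n\right)=O\left(\frac{t_j}n\right)=O\left(\frac\eta n\right).$$

Next, suppose that $t_{j^-}\ge t_j/2$. Then (6) gives $t_j^{d-1}=O(a^{25/16})$. The atoms of $H$ in $(a,b)$ have indices strictly between $j^-$ and $j$. So by (3),
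$$p_j=O(a^{25/16}/n)\qquad\text{and}\qquad H((a,b))=O(\eta a^{25/16}).$$
Also, $\sqrt M=\sqrt m\,k^{\beta/2}\le\sqrt m\,a^{7/16}$. Theorem 6(ii) now gives $b-a=O\big((\eta+\sqrt m)a^{7/16}\big)$. The term is therefore at most
$$\frac{p_j(b-a)}{a^2}=O\left(\frac{\eta+\sqrt m}n\right).$$

Adding up the terms, the last part of (5) is at most $C\eta(\eta+\sqrt m)$ for a constant $C$. The theorem follows because $C\eta\sqrt m-m\le C^2\eta^2/4$. ◀

▶ **Lemma 8.** *The basic algorithm asks at most $n+2\ell L+3\ell$ queries. If there are $\lambda\le\ell$ lies, its ratio is at most $\rho+O(1/n+\lambda^2/n^2)$. The ratio of the non-adaptive version is at most $\rho+O((\lambda+1)/n)$.*

**Proof.** The bound on the budget follows from the description of the algorithm. The true answers at a given level form an interval, so a median is true whenever a majority of the answers are true. Thus $v_j$ is true at every nonzero anchor. True answers increase strictly with the level, so no two anchors are out of order.

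Each pair formed in an audit consists of an answer at most $k$, and an answer greater than $k$ at a lower level. One of the two is a lie. No index is audited twice, so the pairs from all audits are disjoint, and there are at most $\lambda$ of them. The only unpaired audit answers are those left above $v_i$ on the last stack, and there are at most $\ell$ of these. Hence the audits use at most $2\lambda+\ell\le3\ell$ queries, and the algorithm does not stop early.

Call an index *good* if it is 0, or if it belongs to the final set $I$ and its value is true. A good index $j$ satisfies $F(y_j)=u_j$, and all anchors are good.

At most $\lambda$ indices have false values. Each deleted index with a true value can be charged to a distinct lie: in Step 2, to the false value deleted along with it, and in Step 4, to the answer paired with it. So at most $2\lambda$ indices are not good, and we may take $w=\min\{2\lambda,n\}$ in Theorem 7. It remains to choose $h$.

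For the non-adaptive version, let $h$ be the largest good index that is at most $i$. Then $F(k)\ge F(y_h)=u_h$ and $i-h\le2\lambda$. The claim follows because $w^2/n^2\le2\lambda/n$.

For the adaptive version, take $h=i$ if the final pivot $i$ is an anchor. Otherwise, the final stack holds $\ell+1$ answers that are at most $k$, all at levels above $u_{i-1}$. One of them is true, so $F(k)\ge u_{i-1}$, and we take $h=i-1$. ◀

**Proof of Theorem 2.** Let $C$ be a sufficiently large constant, and let $n=\lceil C/\varepsilon\rceil$. For part (a), let $s$ be the least odd integer with $s\ge C\ell/(n\sqrt\delta)$. Run the basic algorithm with tolerance $\ell'=\lfloor2\ell/s\rfloor$. Answer each of its queries by asking it $s$ times and taking the median.

A false median takes more than $s/2$ lies. So if there are $\lambda\le\ell$ lies, the basic algorithm sees at most $\lfloor2\lambda/s\rfloor\le\ell'$ false answers. By Lemma 8, the ratio is at most
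$$\rho+O\left(\frac1n+\frac{\lambda^2}{s^2n^2}\right)\le\rho+\max\left\{\varepsilon,\ \delta\frac{\lambda^2}{\ell^2}\right\}.$$
The number of queries is at most
$$s(n+2\ell'L+3\ell')\le sn+4\ell L+6\ell=O\left(\frac1\varepsilon+\frac\ell{\sqrt\delta}+\ell\log\log\frac1\varepsilon\right).$$
Part (b) follows in the same way from the non-adaptive version, with $s$ the least odd integer that is at least $C\ell/(n\delta)$. ◀

This also completes the proof of Corollary 3. For $\ell=0$, we use the algorithms for $\ell=1$, whose budgets are $O(1/\varepsilon)$ because $\delta\ge\varepsilon$.

To obtain the leading constant in Theorem 4, we let $\theta$ approach 2 and halve the cost of each anchor.

**Proof of Theorem 4.** In view of (1), it suffices to give a non-adaptive algorithm. Fix $\theta\in(1,2)$, and choose $\beta$ and $d$ satisfying (2). Let $\delta=\min\{B-\rho,\,1/4\}$. For a sufficiently large constant $C$, let $n=\lceil C/\varepsilon\rceil$ and $\ell=\lfloor\delta n/C\rfloor$. We may assume that $\varepsilon\le\delta$, so that $\ell\ge1$.

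The algorithm queries each level $u_j$ with $1\le j<n$, asking $\ell+1$ times if $j$ is an anchor and once otherwise. Let $v_j$ be the smallest answer at level $u_j$. As a backup, it also runs the algorithm of Theorem 2(b) with tolerance $\ell$ and with both accuracy parameters equal to $\delta$. The backup costs $O_B(\ell)$ queries. If $(0,v_1,\dots,v_{n-1})$ is nondecreasing, the algorithm buys at the threshold of this profile. Otherwise, it uses the output of the backup.

Suppose there are $\lambda\le\ell$ lies. The backup has ratio at most $\rho+\delta\le B$, and it is never used when $\lambda=0$. Now suppose that the profile is used. Every anchor is sound, because the smallest of its answers is at most a true answer. At most $\lambda$ of the values $v_j$ are false. Hence Theorem 7 applies with $w=\lambda$ and some $h\ge i-\lambda$, and the ratio is at most $\rho+O((\lambda+1)/n)$. By the choice of $C$, this is at most $\rho+\varepsilon$ for $\lambda=0$, and at most $\rho+\delta$ for $\lambda\le\ell$.

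The budget is at most
$$n+\ell L+O_B(\ell)=\ell\left(\frac{\log\log(1/\varepsilon)}{\log\theta}+O_{B,\theta}(1)\right).$$
Therefore $\liminf_{\varepsilon\to0}\eta_B(\varepsilon)\log\log(1/\varepsilon)\ge\log\theta$. Letting $\theta\to2$ proves the theorem. ◀

## 4 Conclusion and Future Work

We have determined, up to constant factors, what false quantiles cost a deterministic ski-rental algorithm that aims for a ratio close to $\frac e{e-1}$. The excess ratio can be made to grow quadratically with the fraction of lies if the algorithm is adaptive, and linearly if it is not. For algorithms with truthful ratio $\rho+\varepsilon$, no fixed bound on the ratio survives once that fraction exceeds about $1/\log\log(1/\varepsilon)$.

Our audits are sequential, and it would be interesting to know whether a constant number of rounds achieves the adaptive bound. We have also followed [11] in using $\frac e{e-1}$ as the benchmark. Our analysis relies on the margin below this benchmark, so it does not determine the cost of lies when the goal is to compete with the best strategy for each distribution. Finally, the breakdown point can be defined for any problem in the semi-stochastic model, and one may ask for which problems it stays bounded away from zero.
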